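\documentclass[11pt,reqno]{amsart}

\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}
\newcommand{\fR}{\mathfrak R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\otimes}
\newcommand{\pre}{\sqsubseteq}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
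\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title[Coherent swap regret beyond one message]{Coherent Swap Regret Beyond One Message:\\ Quantum Protocols and Multi-Copy Recommendations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a player who receives one copy of a $d$-dimensional state, swap regret against all quantum channels obeys the classical bound $O(\sqrt{dT\log d})$.  This paper shows that the classical rate can fail once the recommendation is interactive or comes in several copies.  Throughout, payoffs are adversarial and feedback is full-information.

The first result covers finite protocols in which the player and its environment exchange classical messages and qubits, possibly with Bell pairs shared in advance.  A deviation may use the recommended device once, and may do so before play begins.  Up to logarithmic factors, the minimax regret is
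\[
  \min\bigl\{T,\sqrt{KK^*T}\bigr\},
\]
where $K$ and $K^*$ count the classical messages that the protocol can carry without error in the two directions.  Both are given by an explicit recursion.  For $r$ rounds of $q$-dimensional quantum messages $KK^*=q^{4r-1}$, against $q^{2r}$ for classical messages.  The case of one round determines the rate for superchannel deviations up to logarithms, a problem left open by Sarkar.

The second result concerns a learner that plays distributions over states and a deviator that receives $k$ copies of the sampled state.  For each fixed $k$ the minimax regret is $\min\{T,\sqrt{d^kT}\}$, up to powers of $\log d$.  With $k=d$ copies, average regret $1/d$ requires $2^{\Omega(d^{1/10})}$ rounds.  For diagonal payoffs, in contrast, the regret is $O(\sqrt{dT\log d})$ for every $k$.
\end{abstract}

\maketitle

\section{Introduction}

Coherent swap regret compares a learner with every fixed quantum channel that could have been applied to the states it played.  Sarkar \cite{Sarkar} proved that it is $O(\sqrt{dT\log d})$ in dimension $d$, which is the Blum--Mansour bound for $d$ classical actions \cite{BM}.  This suggests that stability against quantum operations is no harder to learn than its classical counterpart.  We show that this agreement is special to a single message held in a single copy.

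The quantity that controls the regret is the number of recommendations that a deviator can tell apart.  For one copy of one message, that number is $d$ in both theories.  There are two ways in which quantum mechanics increases it.  A deviator who holds a device can probe it with entanglement and read it by superdense coding \cite{BW}.  A deviator who holds several copies of a state can separate nonorthogonal states.  We show that a learner cannot avoid either effect.

The upper bounds rest on an operator inequality.  Every strategy $R$ and every payoff $G$ of a protocol satisfy
\[
  G\ot R^{\mathsf T}\preceq KK^*\,(\bar\Theta\ot\bar R)
\]
for one fixed strategy $\bar R$ and one fixed environment $\bar\Theta$, and $K,K^*$ are exactly the two zero-error capacities of the protocol.  The lower bounds rest on a \emph{random clock}.  This is a payoff sequence that forces a learner with small regret to play a long list of distinguishable recommendations, one in each phase.  A deviator who identifies the recommendation learns the phase, and can then exploit the noise of that phase separately.

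\subsection{The problem solved}

Section~10 of \cite{Sarkar} asks for a theory of swap regret in which actions are channels and deviations are superchannels.  It also asks for lower bounds that do not come from a classical subgame.  We treat both through the following problem.

\begin{problem}
Find the minimax swap regret when the recommendation is a device that plays a quantum protocol, and when it is a state supplied in $k$ copies.  Decide whether these rates exceed the classical ones.
\end{problem}

\subsection{Why these deviations matter}

A quantum game is in general an exchange of registers over several rounds \cite{GW}.  A mediator for such a game has to recommend a process, and nothing prevents a player from wiring that process into a larger circuit.  Similarly, a source meant to emit one copy of a state may emit several.  Repeating a classical recommendation reveals nothing new, so the second issue has no classical counterpart.  In both cases, small regret gives recommendations that are stable against the corresponding attack (Corollary~\ref{cor:eq}).

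\subsection{Main contributions}

\begin{enumerate}[leftmargin=2em]
\item For every finite protocol with qubit registers and a shared maximally entangled state of rank $a$, Theorem~\ref{thm:protocol} gives
\[
  \frac{\min\{T,\sqrt{KK^*T}\}}{2^{15}\log_2^3K}
  \le\fR_T\le 2\sqrt{2KK^*T\log(aKK^*)}
\]
at every horizon.  The lower bound needs deviations that can run the device before play.
\item When $a=1$, making the messages quantum at most squares the effective dimension $KK^*$, and protocols with many rounds come close to this.  Diagonal payoffs cannot produce the increase (Proposition~\ref{prop:diag}).
\item For $k$ copies of a $d$-dimensional state, Theorem~\ref{thm:copies} gives
\[
  \frac{\min\{T,\sqrt{d^kT}\}}{(k\log 2d)^{O(k)}}
  \le\fR^{(k)}_T(d)\le 2\sqrt{2\tbinom{d+k-1}{k}T\log d}.
\]
The bounds match up to logarithms for fixed $k$.
\item With polynomially many copies, inverse-polynomial average regret can require $\exp(d^{\Omega(1)})$ rounds (Theorem~\ref{thm:exp}).  For diagonal payoffs, polynomially many rounds suffice.
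\end{enumerate}

\subsection{Relation to prior work}

Lin, Piliouras, Sim, and Varvitsiotis \cite{LPSV} connected no-regret learning with quantum $\Phi$-equilibria.  Our algorithm uses the fixed-point reduction of Gordon, Greenwald, and Marks \cite{GGM} and the mirror inequality of \cite{Sarkar}.  Its variance estimate is a weighted form of the variance collapse found there.  Bansal et al.\ \cite{BGGSZ} bound external regret for channels and multi-round strategies.  Our capacity lemmas are close in spirit to limits on entanglement-assisted communication \cite{NS}, and to the relation between storable information and the asymmetry of a state space \cite{MK}.

For classical protocols, the corresponding benchmark is linear swap regret \cite{FP}.  Its deviations are those that query a mediator without regard to the timing of the game \cite{ZFS}.  Deviations with several mediators, and the expected fixed points that we use for copies, appear in \cite{ZAFS}.  Anagnostides et al.\ \cite{AFFLS} obtain linear swap regret $O(n\sqrt T)$ on any convex body of dimension $n$.  For $r$ rounds of $q$-dimensional messages this is $O(q^{4r}\sqrt T)$, whereas the rate for completely positive deviations turns out to be about $q^{2r-1/2}\sqrt T$.  Their lower bound, for a product of an $\ell_1$ ball and a cube, first forces the learner to move and then exploits the movement.  We follow that plan.

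The clock combines two ideas from lower bounds on the simplex: rewards that increase along a path of a binary tree \cite{DDFG}, and subtrees that are skipped at random \cite{PR}.  We give a version with a drift inequality that holds in each round and for each action, which is what the quantum reductions need.  Daskalakis et al.\ \cite{DFGSZ} embedded such a tree in nearly orthogonal vectors to bound full swap regret in extensive form.  In our setting the deviator is not told the vector.  It must detect it by a measurement, and it must not damage the state when detection fails.

We do not use the lower bound stated in \cite[Theorem~5.7]{Sarkar}.  It is deduced from a theorem of Ito \cite{Ito} about sampled actions, which does not apply to mixed strategies, and it cannot hold in its whole stated range.  At $T\asymp d\log d$ it asserts linear regret.  But the reduction of \cite{DDFG,PR}, applied to matrix multiplicative weights with the mean state played, gives $o(T)$ there as $d\to\infty$.  Our theorems supply a lower bound for that model which is within logarithmic factors of the upper bound.

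\section{Preliminaries}

Spaces are finite-dimensional, $\ip AB=\Tr(AB)$, and $\norm\cdot$ is the operator norm.  Logarithms without a subscript are natural, and $D(\cdot\|\cdot)$ is quantum relative entropy.  The Choi operator of a map $\Xi$ is $J=\sum_{i,j}\Xi(\ket i\bra j)\ot\ket i\bra j$, so that $\ip G{\Xi(X)}=\ip{G\ot X^{\mathsf T}}J$.  For $X\succeq0$ on $A\ot B$,
\begin{equation}\label{eq:pinch}
  X\preceq(\dim B)\,(\Tr_BX)\ot I_B,
\end{equation}
as one sees by averaging $X$ over the $(\dim B)^2$ Weyl unitaries on $B$.

\subsection{Protocols and strategies}

\begin{definition}[Protocol]\label{def:protocol}
A protocol $\cT$ is a finite rooted tree with at least one edge.  Each internal node belongs to the player or to the environment, and each nonroot node $w$ has a dimension $d_w\in\{1,2,4,\dots\}$.  At a node $v$, the owner announces a child $w$ and sends a register of dimension $d_w$ to the other side.  The two sides start with a maximally entangled state of rank $a\in\{1,2,4,\dots\}$.  The parent $v$ of each leaf belongs to the player and satisfies $\sum_wd_w\ge2$, where the sum is over its children.
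\end{definition}

The last condition says that the protocol ends with a real choice by the player.  Later moves are part of the payoff.  Both sides have unrestricted private quantum memory.

Let $H_v$ be the tensor product of $\C^a$ with the registers on the path to $v$, and let $H=\bigoplus_zH_z$ over the leaves $z$.  A \emph{strategy} is a family of operators $R_v\succeq0$ on $H_v$ with $R_{\rm root}=I$ and
\[
  \sum_w\Tr_wR_w=R_v\quad\text{at player nodes},
  \qquad
  R_w=R_v\ot I\quad\text{at environment nodes}.
\]
Here $w$ ranges over the children of $v$, and $\Tr_w$ removes the last register.  We identify the strategy with $R=\bigoplus_zR_z$.  The strategies form a compact convex set $\cS$.  A \emph{co-strategy} $\Theta$ is defined in the same way, with the owners exchanged and $\Theta_{\rm root}=I/a$.  Induction from the leaves gives $\ip\Theta R=1$.  A \emph{payoff effect} is a block-diagonal $G$ with $0\preceq G\preceq\Theta$ for some co-strategy $\Theta$.

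This is the standard representation of quantum strategies \cite{GW,CDP}, with the announced children kept as classical registers.  For a physical player, $R_v$ is the Choi operator, along the branch to $v$, of the map from its initial share and received registers to its sent registers.  A physical environment that ends with a measurement gives operators $E_i\succeq0$ whose sum is a co-strategy, and outcome $i$ has probability $\ip{E_i}R$.

\subsection{The two capacities}

Put $a_{\rm root}=a$.  For a child $w$ of an environment node $v$, put $a_w=a_vd_w$.  For a child $w$ of a player node $v$, put
\[
  b_w=\min\{a_v,d_w\},\qquad a_w=a_v/b_w.
\]
Thus $a_v$ records the entanglement available at $v$.  Put $K_z=1$ at leaves, and
\[
  K_v=\sum_wd_wb_wK_w\quad\text{at player nodes},
  \qquad
  K_v=\max_wK_w\quad\text{at environment nodes}.
\]
Let $K=K_{\rm root}$, so that $K\ge2$.  Let $K^*$ be the number given by the same recursion with the owners exchanged.  Some examples follow.  In the last two, the environment speaks first in each round.
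\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lcc}
protocol ($a=1$ unless stated)&$K$&$K^*$\\ \hline
send a $d$-dimensional state&$d$&$1$\\
the same, with shared entanglement of rank $a$&$d\min\{a,d\}$&$1$\\
a channel from dimension $m$ to dimension $n$&$n\min\{m,n\}$&$m$\\
$r$ rounds, $q$-dimensional quantum messages&$q^{2r}$&$q^{2r-1}$\\
$r$ rounds, $q$-letter classical messages&$q^r$&$q^r$
\end{tabular}
\end{center}

\subsection{Coherent swap regret}

\begin{definition}[Regret for a protocol]
A \emph{deviation} is a completely positive map $\Xi$ on the operators on $H$ with $\Xi(\cS)\subseteq\cS$.  In round $t$ the learner chooses $R_t\in\cS$ and then sees a payoff effect $G_t$.  Its regret is
\[
  \sup_\Xi\sum_{t=1}^T\ip{G_t}{\Xi(R_t)-R_t}.
\]
\end{definition}

Every circuit that plays the protocol with one use of the recommended device is a deviation \cite{CDP}.  The player's initial share counts as an input of the device.  For a channel, these circuits are the superchannels.  A \emph{read-and-replace} deviation has the form $R\mapsto\sum_i\ip{E_i}RQ_i$, where the $E_i$ describe a physical environment and the $Q_i$ are physical strategies.  It tests the device privately and then chooses how to play.

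\begin{definition}[Regret with $k$ copies]
In round $t$ the learner chooses a distribution $\nu_t$ over density operators on $\C^d$ and then sees $0\preceq G_t\preceq I$.  Its regret is
\[
  \sup_\Lambda\sum_{t=1}^T\E_{\rho\sim\nu_t}\ip{G_t}{\Lambda(\rho^{\ot k})-\rho},
\]
where $\Lambda$ ranges over quantum channels from $(\C^d)^{\ot k}$ to $\C^d$.
\end{definition}

For $k=1$ this is the benchmark of \cite{Sarkar}.  We write $\fR_T(\cT)$ and $\fR_T^{(k)}(d)$ for the two minimax values: the infimum over randomized learners of the supremum, over fixed payoff sequences, of the expected regret.  Our algorithms are deterministic, so their guarantees also hold against adaptive adversaries.

\section{Domination and coding}

\begin{lemma}[Domination]\label{lem:dom}
There are a strategy $\bar R\succeq I/K$ and a co-strategy $\bar\Theta\succeq I/(aK^*)$, each scalar on every block, such that
\[
  R\preceq K\bar R,\qquad\Theta\preceq K^*\bar\Theta
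\]
for all strategies $R$ and co-strategies $\Theta$.
\end{lemma}

\begin{proof}
Let $\kappa_v\ge1$ be the product of the numbers $b_w$ over the player's moves on the path to $v$.  Then $a_v\kappa_v$ is $a$ times the product of the dimensions received on that path, so $\Tr R_v\le a_v\kappa_v$.  We claim that $\norm{R_v}\le\kappa_v$.  This holds at the root, and a move of the environment changes neither side.  For a child $w$ of a player node $v$, inequality \eqref{eq:pinch} gives $\norm{R_w}\le d_w\kappa_v$.  Also $\norm{R_w}\le\Tr R_v\le a_v\kappa_v$.  The smaller of these two bounds is $\kappa_w$, which proves the claim.

Define $\bar R_v=r_vI$ with $r_{\rm root}=1$.  Put $r_w=r_v$ at environment nodes and $r_w=r_vb_wK_w/K_v$ at player nodes.  In the second case $\sum_wd_wr_w=r_v$, so $\bar R$ is a strategy.  Induction from the root gives $r_v\ge\kappa_vK_v/K$.  At a leaf, therefore, $R_z\preceq\kappa_zI\preceq K\bar R_z$ and $r_z\ge1/K$.  For co-strategies, exchange the owners and divide by $a$.
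\end{proof}

\begin{lemma}[Coding]\label{lem:code}
The following objects exist and are physically realizable.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item Strategies $R^1,\dots,R^K$ and operators $E_1,\dots,E_K\succeq0$ whose sum is a co-strategy, with $\ip{E_i}{R^j}=\mathbf1[i=j]$.
\item Co-strategies $\Theta_y$ and block-diagonal operators $-\Theta_y\preceq Z_y\preceq\Theta_y$ for $y\in[K^*]$, and strategies $Q^x$ for $x\in[-1,1]^{K^*}$, with $\ip{Z_y}{Q^x}=x_y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the player sends a message $j\in[K]$.  We maintain that on arrival at $v$ the sides share $\log_2a_v$ unused Bell pairs, and the undelivered part of the message ranges over a set of size $K_v$.  At its own nodes, the environment announces a child with the largest $K_w$ and sends halves of $\log_2d_w$ new Bell pairs.  At a player node, the undelivered part is written as a child $w$, a symbol in $[d_wb_w]$, and a remainder in $[K_w]$.  The player announces $w$.  It uses $\log_2b_w$ of the outgoing qubits for superdense coding, at two bits and one Bell pair each, and puts one bit on each other outgoing qubit.  This delivers one of $b_w^2(d_w/b_w)=d_wb_w$ symbols, and the environment decodes it immediately.  At a leaf the whole message has been delivered.  Let $E_i$ be the outcome that the decoded message is $i$.

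For (ii), the environment sends $y$ by the same scheme with the roles exchanged.  Stop the scheme at the node $v$ where it would have the player move to a leaf.  By then the player knows $y$.  Definition~\ref{def:protocol} provides two perfectly distinguishable moves at $v$, and the player uses them to send a random sign with mean $x_y$.  The environment records the sign, and any remaining moves are made arbitrarily.  Let $\Theta_y$ and $Z_y$ be the sum and the difference of the operators of the two signs.
\end{proof}

In particular, $K$ is the largest number of perfectly distinguishable strategies.  Indeed, any family as in (i) with $n$ members has $n=\sum_i\ip{E_i}{R^i}\le K\ip{\sum_iE_i}{\bar R}=K$.

\section{Algorithm: weighted Choi descent}

We use the following mirror inequality \cite[Theorem~4.1]{Sarkar}.  Let $\mathcal K$ be a compact convex set of density operators, and let $P_1\in\mathcal K$ be positive definite.  If $0\preceq\eta A_t\preceq I$ and $P_{t+1}$ maximizes $\eta\ip{A_t}P-D(P\|P_t)$ over $\mathcal K$, then for all $P\in\mathcal K$,
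\begin{equation}\label{eq:mirror}
  \sum_{t=1}^T\ip{A_t}{P-P_t}\le\frac{D(P\|P_1)}\eta+\eta\sum_{t=1}^T\ip{A_t^2}{P_t}.
\end{equation}

\begin{lemma}[Weighted variance collapse]\label{lem:weighted}
Let $\cJ$ be a closed convex set of positive semidefinite operators, and let $W\succ0$ satisfy $\ip WJ=1$ on $\cJ$.  Write $P_J=W^{1/2}JW^{1/2}$.  Suppose that $J_1\in\cJ$ is positive definite and $D(P_J\|P_{J_1})\le\Delta$ on $\cJ$.  If the gains satisfy $0\preceq B_t\preceq NW$ and $\ip{B_t}J\le1$ on $\cJ$, then a deterministic online choice of $J_t\in\cJ$ achieves
\[
  \sup_{J\in\cJ}\sum_{t=1}^T\ip{B_t}{J-J_t}\le2\sqrt{NT\Delta}.
\]
\end{lemma}

\begin{proof}
If $T<N\Delta$, the trivial bound $T$ suffices.  Otherwise apply \eqref{eq:mirror} to $\mathcal K=\{P_J:J\in\cJ\}$, with $A_t=W^{-1/2}B_tW^{-1/2}$ and $\eta=\sqrt{\Delta/(NT)}\le1/N$.  Since $0\preceq A_t\preceq NI$, we have $\ip{A_t^2}{P_t}\le N\ip{A_t}{P_t}\le N$.
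\end{proof}

\begin{proposition}[Upper bounds]\label{prop:upper}
For every protocol, $\fR_T(\cT)\le2\sqrt{2KK^*T\log(aKK^*)}$.  For $d\ge2$ and $k\ge1$, $\fR_T^{(k)}(d)\le2\sqrt{2\binom{d+k-1}kT\log d}$.
\end{proposition}

\begin{proof}
For a protocol, let $\cJ$ be the set of Choi operators of deviations, and put $W=\bar\Theta\ot\bar R$.  Then $\ip WJ=\ip{\bar\Theta}{\Xi(\bar R)}=1$.  Start from $J_1=\bar R\ot\bar\Theta$, the deviation that replaces every strategy by $\bar R$.  Lemma~\ref{lem:dom} gives $P_{J_1}\succeq(aKK^*)^{-2}I$, so we may take $\Delta=2\log(aKK^*)$.

In round $t$, play a fixed point $R_t\in\cS$ of the deviation with Choi operator $J_t$.  One exists by Brouwer's theorem.  Put $B_t=G_t\ot R_t^{\mathsf T}$, so that $B_t\preceq KK^*W$ by Lemma~\ref{lem:dom}.  Now $\ip{B_t}J=\ip{G_t}{\Xi(R_t)}\le1$ and $\ip{B_t}{J_t}=\ip{G_t}{R_t}$, so Lemma~\ref{lem:weighted} bounds the regret.

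For copies, the learner uses only pure states.  The operator $X_\nu=\E_{\psi\sim\nu}\psi^{\ot k}$ is then supported on the symmetric subspace, which has dimension $N=\binom{d+k-1}k$.  Let $\cJ$ be the set of Choi operators of channels from that subspace to $\C^d$.  Take $W=I/N$ and $J_1=I/d$.  By \eqref{eq:pinch}, $J\preceq dI=d^2J_1$, so we may take $\Delta=2\log d$.

Each such channel $\Lambda$ admits a finitely supported $\nu$ with $\Lambda(X_\nu)=\E_\nu\psi$.  To see this, choose any $\nu^1$, and let $\nu^{j+1}$ be a spectral ensemble of $\Lambda(X_{\nu^j})$.  By telescoping, the average of $\nu^1,\dots,\nu^n$ satisfies the equation up to an error of trace norm at most $2/n$.  The pairs $(X_\nu,\E_\nu\psi)$ form the convex hull of a compact set, so a limit point gives an exact solution.  Play such a distribution $\nu_t$ for $J_t$, and apply Lemma~\ref{lem:weighted} with $B_t=G_t\ot X_{\nu_t}^{\mathsf T}\preceq NW$.
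\end{proof}

\section{A random clock}\label{sec:clock}

Fix integers $L\ge0$ and $M\ge1$ with $2^LM\le T$, and put
\[
  m=\Bigl\lfloor\frac T{2^LM}\Bigr\rfloor,\qquad
  h=\bigl\lceil\sqrt{2m}\bigr\rceil,\qquad
  \beta=\frac1h\ge\frac12\sqrt{\frac{2^LM}T}.
\]
A \emph{string} is a binary word of length at most $L$.  The empty string is $\varnothing$, and $v\pre s$ means that $v$ is a prefix of $s$.  Divide the first $2^LMm$ rounds into phases, indexed in lexicographic order by $s\in\{0,1\}^L$.  Divide each phase into $M$ blocks of $m$ rounds, indexed by $y\in[M]$.  There are two independent sources of randomness.

\medskip\noindent\textbf{Cuts.}
Each string $v$ with $|v|<L$ is independently \emph{cut} with probability $1/(2L)$.  Its status is revealed at the start of the first phase with prefix $v1$.  Phase $s$ is \emph{live} if no $v$ with $v1\pre s$ is cut.

\medskip\noindent\textbf{Signs.}
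Each round $t$ has an independent fair sign $\xi_t$.  In block $y$ of phase $s$, form the walk of partial sums of the signs, stopped on reaching $\pm h$.  Let $x^s_y\in[-1,1]$ be its final value divided by $h$.

\medskip
A round is \emph{active} if its phase is live and its walk has not already stopped.  All other rounds, including those after the last phase, will have payoff zero.  Let $\cF_t$ be generated by the signs before round $t$ and the cuts revealed by the start of that round, and write $\E_t=\E[\,\cdot\mid\cF_t]$.  Whether round $t$ is active is determined by $\cF_t$.  We condition throughout on the learner's private randomness, so its choice in round $t$ is also determined by $\cF_t$.

For $L\ge1$, define rewards
\[
  g_s(v)=\begin{cases}\frac12+\frac{|v|}{2L}&\text{if }v\pre s,\\0&\text{otherwise,}\end{cases}
\]
and a transition rule $\phi(w\mid v)$ that depends on the cuts.  Put $\alpha=1/(8L^2)$ and $\gamma=1/(32L^3)$.  A string $v$ with $|v|<L$ moves to $\varnothing$ with probability $\gamma$.  Failing that, it moves to $v0$ if it is cut.  If it is not cut, it moves to $v1$ with conditional probability $\alpha$, and otherwise stays.  A string of length $L$ moves to $\varnothing$ with probability $1/2$.  The other half of its mass is left unassigned, and will be used to exploit the signs.

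\begin{lemma}[Clock]\label{lem:clock}
The expected number of active rounds is at least $T/8$.  In an active round $t$ of phase $s$ and block $y$,
\begin{equation}\label{eq:noise}
  \E_t\bigl[\xi_tx^{s'}_y\bigr]=\beta\,\mathbf1[s'=s]\qquad\text{for every phase }s'.
\end{equation}
If $L\ge1$ and $0<\delta\le1/(64L^3)$, then also
\begin{equation}\label{eq:drift}
  \E_t\sum_w\phi(w\mid v)g_s(w)\ge g_s(v)+\delta\qquad\text{for every string }v\ne s.
\end{equation}
\end{lemma}

\begin{proof}
A phase is live with probability at least $1/2$, by a union bound.  By Kolmogorov's inequality, a walk reaches $\pm h$ with probability at most $m/h^2\le1/2$.  These events are independent, and $2^LMm\ge T/2$.  This gives the first claim.

In an active round, the stopped walk is a martingale whose next increment is $\xi_t$.  Its final value therefore has conditional covariance $1$ with $\xi_t$.  The walks of other phases do not involve $\xi_t$.  This proves \eqref{eq:noise}.

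For \eqref{eq:drift}, first suppose that $v$ is not a prefix of $s$.  Its reward is zero, and it moves to $\varnothing$ with probability at least $\gamma$.  So it gains at least $\gamma/2$.

If $v$ is a proper prefix of $s$, the move to $\varnothing$ costs at most $\gamma/2$ in expectation.  Condition on that move not being made.  If $v1\pre s$, then $v$ is not cut, and the gain is $\alpha/(2L)=2\gamma$.  If $v0\pre s$, then the status of $v$ is independent of $\cF_t$.  With probability $1/(2L)$ it is cut and gains $1/(2L)$, and otherwise it loses at most $\alpha$.  The gain is thus at least $1/(4L^2)-\alpha=\alpha\ge2\gamma$.  In both cases the total is at least $2\gamma(1-\gamma)-\gamma/2\ge\gamma/2=1/(64L^3)$.
\end{proof}

In each lower bound below, we build a random payoff sequence and a deviation from this process.  The deviation may depend on the whole process, because regret takes a supremum in hindsight.  A lower bound on its expected gain then holds for the expected regret on some fixed sequence.

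\section{Near-optimal swap regret for protocols}

\begin{theorem}[Minimax rate for protocols]\label{thm:protocol}
For every protocol as in Definition~\ref{def:protocol} and every $T\ge1$,
\[
  \frac{\min\{T,\sqrt{KK^*T}\}}{2^{15}\log_2^3K}
  \le\fR_T(\cT)\le
  \min\Bigl\{T,\,2\sqrt{2KK^*T\log(aKK^*)}\Bigr\}.
\]
The lower bound holds even if only read-and-replace deviations are allowed.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:upper}.  For the lower bound, run the clock with
\[
  L=\lfloor\log_2\min\{T,K/2\}\rfloor,\qquad M=\min\{K^*,\lfloor T/2^L\rfloor\}.
\]
Then $2^LM\ge\frac14\min\{T,KK^*\}$, and hence
\begin{equation}\label{eq:beta}
  \beta T\ge\tfrac14\min\{T,\sqrt{KK^*T}\}.
\end{equation}
Take the objects of Lemma~\ref{lem:code}, and pad each vector $x^s$ with zeros to length $K^*$.

If $L=0$, there is one phase $s$.  Use $G_t=\frac12(\Theta_y+\xi_tZ_y)$ in active rounds.  By \eqref{eq:noise}, replacing every strategy by $Q^{x^s}$ gains $\beta/2$ per active round in expectation.  The total is at least $\beta T/16$, which suffices.

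Suppose that $L\ge1$, and put $\delta=1/(64L^3)$.  There are fewer than $K$ strings, so we can identify them with distinct indices in $[K]$.  Put $g_s(i)=0$ for unused indices, and let $C_s=\sum_ig_s(i)E_i$.  In an active round of phase $s$ and block $y$, use
\[
  G_t=\frac\beta{16}C_s+\frac14(\Theta_y+\xi_tZ_y).
\]
This is a payoff effect, since $0\preceq G_t\preceq\frac12\sum_iE_i+\frac12\Theta_y$.  The deviation is $\Xi(R)=\sum_i\ip{E_i}RQ_i$, where
\[
  Q_i=\begin{cases}
  \sum_w\phi(w\mid i)R^w&\text{if $i$ is a string of length less than $L$},\\
  \frac12R^\varnothing+\frac12Q^{x^i}&\text{if $i$ is a string of length $L$},\\
  R^\varnothing&\text{if $i$ is unused}.
  \end{cases}
\]

Fix an active round, and put $p_i=\ip{E_i}{R_t}$.  These numbers form a probability vector determined by $\cF_t$.  We have $\ip{C_s}{R^w}=g_s(w)$ and $\ip{C_s}{Q^x}\ge0$.  An unused index gains $1/2$, and the index $s$ loses at most $1$.  So \eqref{eq:drift} gives
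\[
  \E_t\ip{C_s}{\Xi(R_t)-R_t}=\sum_ip_i\,\E_t\bigl[\ip{C_s}{Q_i}-g_s(i)\bigr]\ge\delta(1-p_s)-p_s.
\]
The term $\Theta_y$ contributes nothing, since it has value $1$ on every strategy.  Among the $Q_i$, only $Q_s$ depends on $\xi_t$.  So \eqref{eq:noise} gives
\[
  \E_t\bigl[\xi_t\ip{Z_y}{\Xi(R_t)-R_t}\bigr]=\beta p_s/2.
\]
The expected gain in the round is therefore at least
\[
  \frac\beta{16}\bigl(\delta(1-p_s)-p_s+2p_s\bigr)\ge\frac{\beta\delta}{16}.
\]
The total is at least $\beta\delta T/128$.  Now use \eqref{eq:beta} and $L\le\log_2K$.
\end{proof}

The same two bounds hold for every class that lies between the read-and-replace deviations and all deviations.  For channels from dimension $m$ to dimension $n\ge2$, both powers of two, the minimax regret against superchannels is thus
\[
  \min\bigl\{T,\sqrt{mn\min\{m,n\}\,T}\bigr\}
\]
up to logarithms.  The factor $\min\{m,n\}$ is due to superdense coding.  The next statement shows that no diagonal subgame can account for it.

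\begin{proposition}[Diagonal payoffs]\label{prop:diag}
Let $a=1$.  Form a classical protocol by replacing each child $w$, together with its subtree, by $d_w$ copies in which $w$ has dimension one.  Let $N_{\rm cl}$ be the product of its two capacities.  Then $KK^*\le N_{\rm cl}^2$.  If all payoff effects are diagonal in the computational basis, the regret in the original protocol can be kept below $2\sqrt{2N_{\rm cl}T\log N_{\rm cl}}$.
\end{proposition}

\begin{proof}
Since $b_w\le d_w$ and a sum of nonnegative squares is at most the square of the sum, induction shows that each capacity is at most the square of its classical value.

The diagonal strategies and co-strategies are exactly those of the classical protocol, and complete dephasing preserves the defining constraints.  So a diagonal payoff effect is a payoff effect of the classical protocol.  A deviation followed by dephasing is a deviation of the classical protocol, with the same payoffs on diagonal effects.  Apply Proposition~\ref{prop:upper} to the classical protocol.
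\end{proof}

\section{Swap regret with several copies}

If the payoffs are diagonal, extra copies cost nothing.  The learner plays distributions over basis states, on which a $k$-copy channel acts as a stochastic matrix.  Its regret is $O(\sqrt{dT\log d})$ for every $k$ \cite{BM}.  For general payoffs we prove the following.

\begin{theorem}[Minimax rate for copies]\label{thm:copies}
There is a universal constant $c_1$ such that, for all $d\ge2$ and $k,T\ge1$,
\[
  \frac{\min\{T,\sqrt{d^kT}\}}{(k\log2d)^{c_1k}}
  \le\fR_T^{(k)}(d)\le
  \min\Bigl\{T,\,2\sqrt{2\tbinom{d+k-1}kT\log d}\Bigr\}.
\]
\end{theorem}

\begin{theorem}[Exponential lower bound]\label{thm:exp}
There is a universal constant $c_2$ such that, for all integers $\ell,T\ge1$, $d\ge c_2\ell^{10}$, and $k\ge c_2\ell^3$,
\[
  \fR_T^{(k)}(d)\ge\frac{\min\{T,\sqrt{2^\ell T}\}}{c_2\ell^8}.
\]
In particular, for $k=d$, average regret $1/d$ requires $T\ge2^{\Omega(d^{1/10})}$.
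\end{theorem}

The proofs place the clock on many more than $d$ states.  These cannot be orthogonal, so the deviator cannot read the recommendation and prepare it again.  It will instead make a weak measurement and keep the state whenever nothing is detected.

\subsection{Polynomial phase states}

\begin{lemma}\label{lem:phase}
Let $q>j\ge1$ with $q$ prime.  There are $q^j$ pure states $\psi_f=\ket{\psi_f}\bra{\psi_f}$ on $\C^q$ such that
\[
  |\langle\psi_f|\psi_{f'}\rangle|^2\le j^2/q\quad(f\ne f'),
  \qquad
  \sum_f\psi_f^{\ot j}\preceq j!\,I.
\]
\end{lemma}

\begin{proof}
Let $f$ range over polynomials over $\mathbb F_q$ of degree at most $j$ with zero constant term, and put $\ket{\psi_f}=q^{-1/2}\sum_ue^{2\pi if(u)/q}\ket u$.  Weil's bound \cite[Theorem~5.38]{LN} says that $|\sum_ue^{2\pi if(u)/q}|\le(n-1)\sqrt q$ when $f$ has degree $1\le n<q$.  This gives the first claim.

For $u,u'\in\mathbb F_q^j$, the $(u,u')$ entry of $\sum_f\psi_f^{\ot j}$ is $1$ if the first $j$ power sums of $u$ and $u'$ agree, and $0$ otherwise.  By Newton's identities and $q>j$, they agree exactly when $u'$ is a rearrangement of $u$.  The matrix is therefore a direct sum of all-ones blocks of size at most $j!$.
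\end{proof}

\subsection{A clock on nonorthogonal states}

Fix integers $\ell\ge L\ge1$ with $2^L\le T$, and put
\[
  \delta=\frac1{64\ell^3},\qquad\vartheta=\frac1{4(\ell+1)}.
\]
Run the clock with $M=1$, and write $x^s$ for $x^s_1$.  Suppose that $\C^d$ contains $\ell+2$ orthogonal subspaces of dimension $q\ge2$.  Assign a pure state $\psi_v$ to each string $v$, using one subspace for each length.  Suppose that distinct states have squared overlap at most $\mu$.  In the last subspace choose orthogonal pure states $e_+,e_-$, and put
\[
  Z=e_+-e_-,\qquad\omega^x=\tfrac{1+x}2e_++\tfrac{1-x}2e_-.
\]
In an active round of phase $s$, use
\[
  G_t=\frac\beta{16}C_s+\frac14(I+\xi_tZ),
  \qquad C_s=\sum_{v\pre s}g_s(v)\psi_v.
\]
The states in this sum are orthogonal, so $0\preceq C_s\preceq I$ and $0\preceq G_t\preceq I$.

Define $\sigma_v=\sum_w\phi(w\mid v)\psi_w$ for $|v|<L$, and $\sigma_v=\frac12\psi_\varnothing+\frac12\omega^{x^v}$ for $|v|=L$.  For a channel $\Lambda$ on $j$ copies and a state $\rho$, write
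\[
  \Gamma(\Lambda)=\frac{16}\beta\,\E_t\ip{G_t}{\Lambda(\rho^{\ot j})-\rho},
  \qquad p_v=\ip{\psi_v}\rho.
\]

\begin{lemma}[Weak detection]\label{lem:weak}
Let $\cV$ be a fixed set of strings, and suppose that $F=\sum_{v\in\cV}\psi_v^{\ot j}\preceq BI$ and $0<\tau\le1/B$.  Put $V=(I-\tau F)^{1/2}$ and
\[
  \Lambda_\cV(X)=\tau\sum_{v\in\cV}\ip{\psi_v^{\ot j}}X\sigma_v+\Tr_{2,\dots,j}(VXV).
\]
This is a channel.  In every active round and for every state $\rho$, we have $\Gamma(\Lambda_\cV)\ge-1$ and
\[
  \Gamma(\Lambda_\cV)\ge
  \tau\delta\sum_{v\in\cV,\ v\pre s}p_v^j
  +\tau\sum_{v\in\cV,\ v\not\pre s}p_v^{j-1}\bigl(\delta p_v-\sqrt{\mu p_v}\bigr)
  -\tau^2B^2.
\]
\end{lemma}

\begin{proof}
The map is completely positive, and it preserves trace because $\tau F+V^2=I$.  Only $\sigma_s$ depends on $\xi_t$.  By \eqref{eq:noise}, the term $\frac14(I+\xi_tZ)$ contributes exactly $2\tau p_s^j\mathbf1[s\in\cV]$ to $\Gamma$.  The term $C_s$ contributes at least $-1$, which gives the first bound.

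For the second, put $\tilde C=C_s\ot I^{\ot(j-1)}$.  On $[0,1]$ we have $0\le1-u/2-\sqrt{1-u}\le u^2/2$.  Thus $I-V=\frac\tau2F+Y$ with $\norm Y\le\tau^2B^2/2$.  Expanding, and dropping $(I-V)\tilde C(I-V)\succeq0$, gives
\[
  V\tilde CV\succeq\tilde C-\tfrac\tau2(F\tilde C+\tilde CF)-\tau^2B^2I.
\]
Consequently
\begin{equation}\label{eq:jump}
  \ip{C_s}{\Lambda_\cV(\rho^{\ot j})-\rho}\ge
  \tau\sum_{v\in\cV}p_v^{j-1}\Bigl(p_v\ip{C_s}{\sigma_v}-\operatorname{Re}\bra{\psi_v}C_s\rho\ket{\psi_v}\Bigr)-\tau^2B^2.
\end{equation}

If $v\pre s$, then $C_s\ket{\psi_v}=g_s(v)\ket{\psi_v}$, so the subtracted term in parentheses is $g_s(v)p_v$.  If $v\not\pre s$, then $\psi_v$ overlaps only the prefix of $s$ that has the same length.  Hence $C_s\ket{\psi_v}$ has length at most $\sqrt\mu$, and by Cauchy--Schwarz the subtracted term is at most $\sqrt{\mu p_v}$.

Finally, $\ip{C_s}{\psi_w}\ge g_s(w)$ for every $w$.  So \eqref{eq:drift} gives $\E_t\ip{C_s}{\sigma_v}\ge g_s(v)+\delta$ for $v\ne s$, which yields the stated terms for those $v$.  If $s\in\cV$, its term in \eqref{eq:jump} is at least $-\tau p_s^j$.  Together with the contribution of the sign, this is at least $\tau p_s^j\ge\tau\delta p_s^j$.
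\end{proof}

Detection gains little if the learner avoids all the prefix states.  In that case the learner earns little, and a rare reset to $\psi_\varnothing$ gains instead.

\begin{lemma}[Reset]\label{lem:reset}
Let $0<\lambda\le1$.  Suppose that a $k$-copy channel $\Lambda_0$, depending on the clock process, satisfies
\begin{equation}\label{eq:goal}
  \Gamma(\Lambda_0)\ge\lambda\Bigl(\mathbf1\bigl[\max_{v\pre s}p_v\ge\vartheta\bigr]-\frac18\Bigr)
\end{equation}
in every active round and for every $\rho$.  Then $\fR_T^{(k)}(d)\ge2^{-12}\lambda\sqrt{2^LT}$.
\end{lemma}

\begin{proof}
Let $\Lambda_1$ output $\psi_\varnothing$ with probability $\lambda$, and the first copy otherwise.  Then
\[
  \Gamma(\Lambda_1)=\lambda\bigl(\tfrac12-\ip{C_s}\rho\bigr)\ge\lambda\Bigl(\tfrac12-\sum_{v\pre s}p_v\Bigr).
\]
The sum is always at most $1$, and it is at most $1/4$ if the indicator in \eqref{eq:goal} vanishes.  In both cases $\Gamma(\Lambda_0)+\Gamma(\Lambda_1)\ge\lambda/8$.  The channel $\frac12(\Lambda_0+\Lambda_1)$ therefore gains at least $\beta\lambda/256$ per active round, for every $\rho$ and hence for every $\nu_t$.  Apply Lemma~\ref{lem:clock} and $\beta\ge\frac12\sqrt{2^L/T}$.
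\end{proof}

We also record that, for all $d\ge2$ and $k,T\ge1$,
\begin{equation}\label{eq:base}
  \fR_T^{(k)}(d)\ge\sqrt T/32.
\end{equation}
For this, take $L=0$ and $M=1$, use $G_t=\frac12(I+\xi_tZ)$ in active rounds, and replace every state by $\omega^{x^s}$.  The expected gain is $\beta/2$ per active round.

\subsection{Proofs of the two theorems}

\begin{proof}[Proof of Theorem~\ref{thm:copies}]
The upper bound follows from Proposition~\ref{prop:upper}.  For the lower bound, take $\ell=\lceil k\log_2d\rceil$.  If $T=1$ or $d<2(\ell+2)$, then $\min\{T,d^k\}\le(k\log2d)^{O(k)}$, and \eqref{eq:base} suffices.  Otherwise Bertrand's postulate gives a prime $q$ with $\frac d{2(\ell+2)}\le q\le\frac d{\ell+2}$.  Put
\[
  \mu=\frac{k^2}q,\qquad n_0=\frac1{32}\Bigl(\frac{\vartheta\delta^2}\mu\Bigr)^k.
\]
Then $d^k(k\log2d)^{-O(k)}\le n_0\le q^k$.  If $n_0<2$, the bound \eqref{eq:base} again suffices.

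So assume that $n_0\ge2$, which implies $q>k$.  Let $L=\lfloor\log_2\min\{T,n_0\}\rfloor$, so that $1\le L\le\ell$.  There are at most $q^k$ strings of each length.  Assign distinct states to them from Lemma~\ref{lem:phase}, with $j=k$.  Since different lengths use orthogonal subspaces, $\sum_v\psi_v^{\ot k}\preceq k!\,I$.

Apply Lemma~\ref{lem:weak} with all strings in $\cV$, and with
\[
  j=k,\qquad B=k!,\qquad\tau=\frac{\delta\vartheta^k}{16(k!)^2}.
\]
Put $\lambda=\tau\delta\vartheta^k$.  The first sum in that lemma is at least $\lambda$ if some prefix of $s$ has $p_v\ge\vartheta$.  A term of the second sum is negative only if $p_v<\mu/\delta^2$, and it is then at least
\[
  -\tau\sqrt\mu\,(\mu/\delta^2)^{k-1/2}=-\tau\delta(\mu/\delta^2)^k.
\]
There are fewer than $2n_0$ strings, so the second sum is at least $-\lambda/16$.  Also $\tau^2B^2=\lambda/16$.  Thus \eqref{eq:goal} holds.  Since $\lambda\ge(k\log2d)^{-O(k)}$ and $2^L\ge\frac12\min\{T,n_0\}$, Lemma~\ref{lem:reset} proves the theorem.
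\end{proof}

For large $k$, we use the extra copies to locate the few states that overlap $\rho$ noticeably.  We need the classical shadow theorem of Huang, Kueng, and Preskill \cite{HKP}, in the following form.  Given $n$ pure states and $\eps,\zeta\in(0,1/2)$, there is a measurement on $O(\eps^{-2}\log(n/\zeta))$ copies of an arbitrary state $\rho$ that estimates all $n$ overlaps $\ip\psi\rho$ to within $\eps$, except with probability $\zeta$.  The number of copies does not depend on the dimension.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
The case $T=1$ follows from \eqref{eq:base}.  Otherwise let $L=\min\{\ell,\lfloor\log_2T\rfloor\}$.  Choose a prime $q=O(\ell^9)$ such that $\mu=\ell^2/q\le\delta^2\vartheta/2$.  This also gives $\sqrt\mu\le\vartheta/4$.  For large $c_2$ we have $d\ge(\ell+2)q$.  Assign states to strings from Lemma~\ref{lem:phase}, with $j=\ell$.  Put
\[
  \tau=\delta\vartheta/64,\qquad\lambda=\tau\delta\vartheta=\Theta(\ell^{-8}).
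\]

The channel $\Lambda_0$ measures all copies but the first.  It estimates every $p_v$ to within $\vartheta/4$, with failure probability at most $\lambda/32$.  This takes $O(\ell^3)$ copies.  Let $\cV$ be the set of strings with estimate at least $3\vartheta/4$, and replace it by the empty set if $\norm{\sum_{v\in\cV}\psi_v}>2$.  Then apply $\Lambda_\cV$ to the first copy, with $j=1$ and $B=2$.  The law of $\cV$ depends only on $\rho$, so $\Gamma(\Lambda_0)$ is the average of $\Gamma(\Lambda_\cV)$.

Suppose that the estimates are accurate.  Then the original list contains every $v$ with $p_v\ge\vartheta$, and its members all have $p_v\ge\vartheta/2$.  If it has $n$ members, Gershgorin's theorem for their Gram matrix gives
\[
  n\vartheta/2\le\Bigl\lVert\sum_{v\in\cV}\psi_v\Bigr\rVert\le1+n\sqrt\mu\le1+n\vartheta/4.
\]
Hence $n\le4/\vartheta$, the norm is at most $2$, and the list is kept.  Each member has $p_v\ge\mu/\delta^2$, so the second sum in Lemma~\ref{lem:weak} is nonnegative.  Since $\tau^2B^2=\lambda/16$, we obtain
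\[
  \Gamma(\Lambda_\cV)\ge\lambda\Bigl(\mathbf1\bigl[\max_{v\pre s}p_v\ge\vartheta\bigr]-\frac1{16}\Bigr).
\]
If the estimates fail, we still have $\Gamma(\Lambda_\cV)\ge-1$.  Averaging lowers the displayed bound by at most $2\cdot\lambda/32$, so \eqref{eq:goal} holds.  Lemma~\ref{lem:reset} gives the inequality in the theorem.  For the last sentence, take $\ell=\lfloor(d/c_2)^{1/10}\rfloor$.
\end{proof}

\section{Learning stable recommendations}

\begin{corollary}\label{cor:eq}
Suppose that payoffs lie in $[0,1]$, that each player observes its induced payoff effect after every round, and that all players run the algorithms of Proposition~\ref{prop:upper}.  A mediator draws $t\in[T]$ uniformly and hands out the recommendations of round $t$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item Let a fixed quantum referee run a protocol with parameters $a_i,K_i,K_i^*$ with each player $i$.  The initial Bell pairs may be shared with the referee or with other players.  If $T\ge8\eps^{-2}\max_iK_iK_i^*\log(a_iK_iK_i^*)$, no player gains more than $\eps$ by a deviation.
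\item Let each player $i$ submit a $d_i$-dimensional state, and let the mediator supply $k$ copies of a state drawn independently from $\nu_{i,t}$.  If $T\ge8\eps^{-2}\max_i\binom{d_i+k-1}k\log d_i$, no player gains more than $\eps$ by a channel on its copies.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix a player and a round.  The referee and the other players together form an environment, and so induce a payoff effect $G_t$.  In (ii) this effect is determined by the mean states of the others.  The gain from a fixed deviation is its total gain over the $T$ rounds divided by $T$, which Proposition~\ref{prop:upper} bounds by $\eps$.
\end{proof}

\section{Computational remarks}

As in \cite{Sarkar}, the upper bounds assume exact solutions of the mirror step and of the fixed-point problem.  For a protocol, $\cS$ is the intersection of an affine space with the positive semidefinite cone.  A completely positive map is a deviation exactly when it preserves that affine space.  The mirror step is therefore a relative-entropy program over a spectrahedron, and the fixed point is a semidefinite feasibility problem.  Their size is polynomial in $\dim H$.  Since $\ip{\bar\Theta}{\bar R}=1$, Lemma~\ref{lem:dom} gives $\dim H\le aKK^*$.  For copies, stopping the averaging in Proposition~\ref{prop:upper} after $n$ steps adds at most $T/n$ to the regret.  The lower bounds place no computational restriction on the learner.

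\section{Scope and future directions}

The bounds for protocols differ by logarithmic factors, including one in $a$.  The bounds for copies differ by $(k\log2d)^{O(k)}$, and the precise dependence on large $k$ remains open.  So does the rate for several uses of an interactive device.

The lower bound for protocols lets the deviator run the device before the game.  We have not treated a mediator who releases each round of the device only when the game reaches it.  All lower bounds concern adversarial payoff sequences.  They do not exclude faster convergence in self-play, which is known for classical extensive-form games \cite{PM}.

\section{Conclusion}

In both models, coherent swap regret is governed by the number of recommendations that a deviator can distinguish.  For one copy of one message this number is the dimension, and the classical rate results.  Superdense coding can nearly square the effective dimension of a protocol, and a fixed number $k$ of copies raises the dimension of a state to the power $k$.  The lower bounds show that, in the worst case, every learner pays for these increases.

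\end{document}
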